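# A Short Proof of the Triangle Inequality for Subspace Clusterings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Patrikainen and Meilă that the clustering error (CE) is a metric on subspace clusterings. The proof is one counting step followed by one line of inequalities. The same line covers overlapping clusterings, attribute weighted clusterings, and the relative non-intersecting area (RNIA). We also derive their bound on principal angles, with its equality case, from Pythagoras' theorem. For non-axis-aligned clusterings, we show that CE violates the triangle inequality but its square root does not.

**Keywords:** Subspace clustering, Clustering error, Triangle inequality, Jaccard distance, Principal angles

## 1 Introduction

### 1.1 Subspace Clusterings and the Clustering Error

A subspace clustering selects groups of data points together with the attributes on which each group is homogeneous. Each cluster occupies a block of the data matrix, and some matrix elements may belong to no block. Patrikainen and Meilă [9] compare two such clusterings by matching their clusters one-to-one as well as possible. The *clustering error* is the fraction of the jointly covered area on which the matched clusterings disagree.

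Their central result is that CE is a metric, the only one among the four distances they study. The substantial part is the triangle inequality [9, Theorem 2]. It is not immediate, because the three distances have three different denominators.

### 1.2 Proving the Triangle Inequality

The only earlier proof that we know is the one in [9]. It splits the middle clustering into the parts inside and outside the other two clusterings, and devotes a proposition to each part. The inner part is cut into three further pieces. This leads to a sum of eight fractions, which is estimated with the help of the triangle inequality for ordinary partitions.

For clusterings with a single cluster, CE is the Jaccard distance between sets, whose triangle inequality has many proofs [3, 5, 6, 7, 8]. The closest to ours is that of Gilbert [5], recently extended to lattices by Bădică and Bădică [1]. It takes the union of all three sets as a common denominator, and we borrow this idea. Those results do not themselves give the theorem for CE, whose numerator depends on the cluster labels while its denominator ignores them (Example 1). We also keep one step from [9], namely matching both outer clusterings to the middle one.

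### 1.3 Contributions of the Article

We observe that, once the labels are matched, Gilbert's denominator makes the decomposition in [9] unnecessary. The resulting proof needs no auxiliary proposition and no case distinction, and it does not assume the inequality for partitions. The proof in [9] treats disjoint axis-aligned clusterings. Ours extends to the overlapping and weighted clusterings defined there, and it includes the triangle inequality for RNIA [9, Theorem 3].

The other principal theorem of [9] bounds a sum over principal angles [9, Theorem 1]. We reprove it from a classical identity [2, 4], for which we claim no novelty, and obtain the equality case that [9] states without proof. Finally, we determine what remains of the triangle inequality for non-axis-aligned clusterings.

### 1.4 Structure of the Article

Section 2 treats axis-aligned clusterings, Section 3 treats the other types, and Section 4 concludes. The proofs are in the two appendices. The first proof of Appendix 1 is the complete proof of the main theorem and uses only the definitions of Section 2.1.

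## 2 Comparing Axis-Aligned Subspace Clusterings

### 2.1 Union and Matching of Clusterings

An *axis-aligned cluster* is the set of matrix elements lying in given rows and columns. We never use its rectangular shape, so any set of elements is allowed. A *clustering* is a list $\mathcal A=(A_1,\dots,A_K)$ of clusters, and its *support* is their union. It is *disjoint* if no two of its clusters share an element.

We pad the lists with empty clusters so that they all have the same length $K$. Clusterings that differ only in numbering or padding are identified. We assume that supports are nonempty. (An empty clustering is at the maximal distance 1 from every other, so admitting it adds only trivial cases.)

For disjoint clusterings $\mathcal A$ and $\mathcal B$, let $u(\mathcal A,\mathcal B)$ be the size of the union of their supports, and let

$$
D(\mathcal A,\mathcal B)=\max_\rho\sum_{k=1}^K|A_k\cap B_{\rho(k)}|,
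$$

where $\rho$ ranges over the permutations of $\{1,\dots,K\}$. The clustering error is

$$
\mathrm{CE}(\mathcal A,\mathcal B)=1-\frac{D(\mathcal A,\mathcal B)}{u(\mathcal A,\mathcal B)}. \tag{1}
$$

### 2.2 Triangle Inequality

The following is Theorem 2 of [9].

**Theorem 1.** *(Triangle inequality for CE.) All disjoint clusterings $\mathcal A,\mathcal B,\mathcal C$ satisfy*

$$
\mathrm{CE}(\mathcal A,\mathcal B)\le \mathrm{CE}(\mathcal A,\mathcal C)+\mathrm{CE}(\mathcal B,\mathcal C).
$$

**Example 1.** *(CE and the Jaccard distance.)* Compare one cluster of two elements with the two corresponding singleton clusters. Then $\mathrm{CE}=1/2$. The Jaccard distance between the supports is $0$, and the Jaccard distance between the sets of (element, label) pairs, optimally matched, is $2/3$. Thus CE is neither of these distances.

### 2.3 Comparing Non-Disjoint Clusterings

When clusters overlap, [9, Section 3.4] leaves $D$ unchanged but counts the union with multiplicities. An element lying in $n$ clusters of $\mathcal A$ and $n'$ clusters of $\mathcal B$ contributes $\max(n,n')$ to $u$.

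It costs nothing to allow real weights as well. A *weighted clustering* $\mathcal A$ is a list of nonnegative functions $a_1,\dots,a_K$ on the matrix elements, not all zero. Write $\bar a=\sum_k a_k$ and $|\mathcal A|=\sum_x\bar a(x)$, and put

$$
\begin{aligned}
u(\mathcal A,\mathcal B)&=\sum_x\max\big(\bar a(x),\bar b(x)\big),\\
D(\mathcal A,\mathcal B)&=\max_\rho\sum_{k,x}\min\big(a_k(x),b_{\rho(k)}(x)\big).
\end{aligned} \tag{2}
$$

We define CE by Eq. 1. Indicator functions of clusters give back the definitions of [9], whether or not the clusters overlap.

**Theorem 2.** *(CE with overlaps and weights.) CE is a metric on weighted clusterings.*

RNIA is the quantity $1-\sum_x\min(\bar a,\bar b)\big/\sum_x\max(\bar a,\bar b)$. This is the CE distance between the one-cluster clusterings $(\bar a)$ and $(\bar b)$, so its triangle inequality is a special case.

## 3 Comparing Other Types of Clusterings

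For the remaining types, [9] specifies cluster sizes $m_k,m'_l$ and intersection sizes $m_{kl}$. CE is given by Eq. 1 with

$$
u=\sum_k m_k+\sum_l m'_l-\sum_{k,l}m_{kl},\qquad D=\max_\rho\sum_k m_{k\rho(k)}. \tag{3}
$$

This formula for $u$ is the one in [9, Section 4.1.2]. We use it also for attribute weighted clusterings, whose union is left implicit there.

### 3.1 Comparing Attribute Weighted Clusterings

An *attribute weighted cluster* $(R,w)$ consists of a set of rows and a probability vector on the columns. Its size is $|R|$, and its intersection with $(R',w')$ has size

$$
|R\cap R'|\Big(1-\tfrac12\|w-w'\|_1\Big)=|R\cap R'|\sum_j\min(w_j,w'_j).
$$

Within a clustering, clusters that share a row must have orthogonal weight vectors.

Represent $(R,w)$ by the function $(i,j)\mapsto\mathbf 1_R(i)\,w_j$. The functions of one clustering have disjoint supports, so $\sum_{k,l}m_{kl}=\sum_x\min(\bar a(x),\bar b(x))$. Hence Eq. 3 agrees with Eq. 2, and Theorem 2 shows that CE is a metric here too.

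### 3.2 Comparing Non-Axis-Aligned Subspace Clusterings

#### 3.2.1 Principal Angles

Let $F$ and $G$ be subspaces of a Euclidean space. For $j=1,\dots,\min(\dim F,\dim G)$, choose unit vectors $w_j\in F$ and $v_j\in G$, orthogonal to the earlier $w$'s and $v$'s respectively, that maximize $\langle w_j,v_j\rangle$. The maximum is the cosine of the $j$th *principal angle* $\theta_j$. We write $s(F,G)=\sum_j\cos^2\theta_j$.

**Theorem 3.** *(Principal angles.) Let $G_1,\dots,G_r$ be mutually orthogonal subspaces with sum $G$, and let $f_1,\dots,f_d$ be an orthonormal basis of $F$. Then*

$$
\sum_{i=1}^r s(F,G_i)=d-\sum_{j=1}^d\operatorname{dist}(f_j,G)^2 .
$$

*In particular, the left side is at most $\dim F$, with equality if and only if $F\subseteq G$.*

The last sentence is Theorem 1 of [9]. The equality condition is worded there as $F$ being spanned by the basis vectors of the $G_i$. This must be read as $F\subseteq G$, since a diagonal line and the two coordinate axes of the plane already give equality.

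#### 3.2.2 Triangle Inequality

A *non-axis-aligned cluster* $(R,W)$ consists of a set of rows and a subspace of the feature space. Its size is $|R|\dim W$, and its intersection with $(R',W')$ has size $|R\cap R'|\,s(W,W')$. As in [9], clusterings are required to be *disjoint*, meaning that clusters which share a row have orthogonal subspaces. Applying Theorem 3 to each row gives $\sum_l m_{kl}\le m_k$ and $\sum_k m_{kl}\le m'_l$, so $0\le\mathrm{CE}\le1$.

The proof of the triangle inequality in [9] does not address these clusterings, and no proof can.

**Example 2.** *(Failure of the triangle inequality.)* Take a single data point, and clusterings that each consist of one line in the plane. For two lines at angle $\theta$, Eq. 3 gives

$$
\mathrm{CE}=\frac{2\sin^2\theta}{1+\sin^2\theta}.
$$

The lines in directions $0^\circ$, $30^\circ$, $60^\circ$ have distances $2/5$, $2/5$, $6/7$, and $6/7>4/5$.

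**Theorem 4.** *(Square root of CE.) On disjoint non-axis-aligned clusterings, $\sqrt{\mathrm{CE}}$ satisfies the triangle inequality.*

No larger power of CE has this property, because $\mathrm{CE}\sim2\theta^2$ as $\theta\to0$ in Example 2. The theorem is an analogue for matched clusters of a result of Tripp et al. [10] on the Tanimoto coefficient of real vectors, and we follow their positive definite kernel approach.

## 4 Conclusion

The triangle inequality for CE follows from a single count, once the three clusterings share their labels and the three distances share a denominator. Overlaps and weights require only two elementary inequalities between real numbers. For arbitrarily oriented subspaces the inequality fails, and $\sqrt{\mathrm{CE}}$ should be used when it is needed.

## Appendix 1: Proofs for Section 2

*Proof.* (Theorem 1) Renumber the clusters of $\mathcal A$, and separately those of $\mathcal B$, so that the identity permutation attains both $D(\mathcal A,\mathcal C)$ and $D(\mathcal B,\mathcal C)$. In each clustering, label every element by the number of its cluster, or by $0$ if it is unclustered. The numbers of elements on which $\mathcal A$ and $\mathcal B$, respectively, disagree with $\mathcal C$ are then

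$$
e_{\mathcal A}=u(\mathcal A,\mathcal C)-D(\mathcal A,\mathcal C),\qquad e_{\mathcal B}=u(\mathcal B,\mathcal C)-D(\mathcal B,\mathcal C).
$$

Let $t$ be the number of elements clustered by at least one of $\mathcal A,\mathcal B,\mathcal C$. All but at most $e_{\mathcal A}+e_{\mathcal B}$ of these carry the same label in all three clusterings, and that label is not $0$. Hence $D(\mathcal A,\mathcal B)\ge t-e_{\mathcal A}-e_{\mathcal B}$. Since each of the three pairwise unions has size at most $t$,

$$
\mathrm{CE}(\mathcal A,\mathcal B)\;\le\;1-\frac{D(\mathcal A,\mathcal B)}{t}\;\le\;\frac{e_{\mathcal A}}{t}+\frac{e_{\mathcal B}}{t}\;\le\;\mathrm{CE}(\mathcal A,\mathcal C)+\mathrm{CE}(\mathcal B,\mathcal C). \tag{4}
$$

□

*Proof.* (Theorem 2) Symmetry is clear. We have $0\le D(\mathcal A,\mathcal B)\le|\mathcal A|\le u(\mathcal A,\mathcal B)$, and likewise with $|\mathcal B|$, so $\mathrm{CE}\ge0$. If $\mathrm{CE}=0$, then $D=|\mathcal A|=|\mathcal B|$, which forces $a_k=b_{\rho(k)}$ for all $k$ and an optimal $\rho$. Conversely, $\mathrm{CE}(\mathcal A,\mathcal A)=0$.

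For the triangle inequality, renumber the clusters and define $e_{\mathcal A},e_{\mathcal B}\ge0$ by the same formulas as above. All real numbers $\alpha,\beta,\gamma$ satisfy

$$
\begin{aligned}
\min(\alpha,\gamma)+\min(\beta,\gamma)-\gamma&\le\min(\alpha,\beta),\\
\max(\alpha,\gamma)+\max(\beta,\gamma)-\gamma&\ge\max(\alpha,\beta,\gamma).
\end{aligned}
$$

Indeed, we may assume $\alpha\le\beta$. The first line then follows from $\min(\alpha,\gamma)\le\alpha$ and $\min(\beta,\gamma)\le\gamma$, and the second from $\max(\alpha,\gamma)\ge\gamma$.

Summing the first line over the triples $(a_k(x),b_k(x),c_k(x))$ gives

$$
D(\mathcal A,\mathcal C)+D(\mathcal B,\mathcal C)-|\mathcal C|\le D(\mathcal A,\mathcal B).
$$

Summing the second over the triples $(\bar a(x),\bar b(x),\bar c(x))$ shows that

$$
t:=u(\mathcal A,\mathcal C)+u(\mathcal B,\mathcal C)-|\mathcal C|
$$

is at least each of the three pairwise union sizes. With this $t$, the previous inequality reads $t-e_{\mathcal A}-e_{\mathcal B}\le D(\mathcal A,\mathcal B)$. So Eq. 4 holds unchanged. □

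## Appendix 2: Proofs for Section 3

We write $\Pi_F$ for the orthogonal projection onto $F$.

*Proof.* (Theorem 3) For any subspace $H$ with orthonormal basis $(h_l)$, we have the classical identity

$$
s(F,H)=\sum_{j,l}\langle f_j,h_l\rangle^2=\operatorname{tr}(\Pi_F\Pi_H). \tag{5}
$$

For completeness, here is its proof. The second equality follows from $\Pi_F=\sum_jf_jf_j^T$ and $\Pi_H=\sum_lh_lh_l^T$, and it shows that the double sum does not depend on the bases. So we may evaluate it in bases that begin with the principal vectors $w_j$ and $v_j$ of $F$ and $H$. In these bases $\langle f_j,h_l\rangle=0$ for $j<l$, since otherwise a small rotation of $h_j$ towards $\pm h_l$ would increase the maximal value $\langle f_j,h_j\rangle$. The case $j>l$ is symmetric. Only the terms $\cos^2\theta_j$ remain.

Orthonormal bases of the $G_i$ together form an orthonormal basis of $G$. By Eq. 5 and Pythagoras' theorem,

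$$
\sum_i s(F,G_i)=\sum_j\|\Pi_Gf_j\|^2=\sum_j\big(1-\operatorname{dist}(f_j,G)^2\big).
$$

The distances all vanish exactly when $F\subseteq G$. □

*Proof.* (Theorem 4) Renumber $\mathcal A$ and $\mathcal B$ as in Appendix 1. Represent a cluster $(R,W)$ by the matrix $\operatorname{diag}(\mathbf 1_R)\otimes\Pi_W$, and use the trace inner product. Let $\mathcal S,\mathcal S'\in\{\mathcal A,\mathcal B,\mathcal C\}$ have cluster matrices $P_k$ and $Q_l$, with sums $P$ and $Q$.

By Eq. 5, $m_{kl}=\langle P_k,Q_l\rangle$. By disjointness, the $P_k$ are mutually orthogonal, so $\|P\|^2=\sum_km_k$, and similarly for $Q$. Hence $u(\mathcal S,\mathcal S')=\|P\|^2+\|Q\|^2-\langle P,Q\rangle>0$, and

$$
\kappa(\mathcal S,\mathcal S'):=\frac{\sum_k\langle P_k,Q_k\rangle}{u(\mathcal S,\mathcal S')}
=\int_0^\infty\Big(\sum_k\langle P_k,Q_k\rangle\Big)\,e^{\tau\langle P,Q\rangle}\,e^{-\tau\|P\|^2}e^{-\tau\|Q\|^2}\,d\tau .
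$$

The Schur product theorem states that entrywise products of positive semidefinite matrices are positive semidefinite. Together with the exponential series, it shows that the integrand is a positive semidefinite $3\times3$ matrix indexed by $(\mathcal S,\mathcal S')$. So is $\kappa$, and its diagonal entries equal 1.

Thus $\kappa$ is the Gram matrix of unit vectors $z_{\mathcal A},z_{\mathcal B},z_{\mathcal C}$, and

$$
\tfrac12\|z_{\mathcal S}-z_{\mathcal S'}\|^2=1-\kappa(\mathcal S,\mathcal S')\ge\mathrm{CE}(\mathcal S,\mathcal S').
$$

By our numbering, equality holds for the pairs $(\mathcal A,\mathcal C)$ and $(\mathcal B,\mathcal C)$. The Euclidean triangle inequality for the three vectors now gives the claim. □

## References

[1] C. Bădică and A. Bădică. On the triangle inequality for the Jaccard distance in arbitrary lattices. arXiv:2608.18194, 2026.

[2] Å. Björck and G. H. Golub. Numerical methods for computing angles between linear subspaces. *Mathematics of Computation*, 27:579–594, 1973.

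[3] M. S. Charikar. Similarity estimation techniques from rounding algorithms. In *Proceedings of the 34th Annual ACM Symposium on Theory of Computing*, pages 380–388, 2002.

[4] J. H. Conway, R. H. Hardin, and N. J. A. Sloane. Packing lines, planes, etc.: Packings in Grassmannian spaces. *Experimental Mathematics*, 5(2):139–159, 1996.

[5] G. Gilbert. Distance between sets. *Nature*, 239:174, 1972.

[6] S. Kosub. A note on the triangle inequality for the Jaccard distance. *Pattern Recognition Letters*, 120:36–38, 2019.

[7] M. Levandowsky and D. Winter. Distance between sets. *Nature*, 234:34–35, 1971.

[8] E. Marczewski and H. Steinhaus. On a certain distance of sets and the corresponding distance of functions. *Colloquium Mathematicum*, 6:319–327, 1958.

[9] A. Patrikainen and M. Meilă. Comparing subspace clusterings. Technical Report UW-CSE-2004-10-01, University of Washington. Journal version in *IEEE Transactions on Knowledge and Data Engineering*, 18(7):902–916, 2006. All our references and comparisons are to the technical report.

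[10] A. Tripp, S. Bacallado, S. Singh, and J. M. Hernández-Lobato. Tanimoto random features for scalable molecular machine learning. In *Advances in Neural Information Processing Systems 36*, 2023. arXiv:2306.14809.
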